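\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Lib}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\head}[1]{\medskip\noindent{\sf #1}:}

\title{Comparing Recursive-Components Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synthesis from components, a library and a specification are given, and
the task is to assemble a system that meets the specification. The
maintainer of a library faces a different task. Before removing a component,
or replacing the library by another, she wants to know that every
specification that was realizable remains realizable.

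We study this \emph{subsumption} problem for the ``call and return''
components of Lustig and Vardi. For Nested-Words Temporal Logic (NWTL) we
prove that it is 2EXPTIME-complete, so comparing two libraries on all
specifications has the same complexity as synthesis for one. Hardness holds
already for deciding whether a single component is redundant. When the
numbers of call states and return states per component are fixed, the
problem is solvable in polynomial time. For the weaker logic LTL, which does
not observe calls and returns, subsumption is undecidable, even with one
input letter, one call state and one return state.
\end{abstract}

\section{Introduction}
Software libraries change. Components are retired, interfaces are
redesigned, and one vendor's library is exchanged for another's. The person
making such a change usually does not know what the library will be used
for. She would like to be sure that whatever could be built before the
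change can still be built after it, possibly in a quite different way.

Synthesis from components gives a precise meaning to ``can be built''.
Lustig and Vardi introduced it for components that pass control by ``goto''
\cite{LV09}, and then for recursive components, which call one another and
return values \cite{LV11}. They showed that deciding whether some
composition of a recursive library realizes a given formula of nested-words
temporal logic (NWTL) \cite{AABEIL08} is 2EXPTIME-complete. Related models
have been studied since, among them hierarchical systems \cite{AMM14},
probabilistic components \cite{LNV14,CDV15}, open components \cite{DL13}, and
modular games with nested-word objectives \cite{DLV14}. In these synthesis
problems the specification is part of the input.

Here we quantify over the specification. A library $\Lib_2$ \emph{subsumes} a
library $\Lib_1$ if every formula realizable from $\Lib_1$ is realizable from
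$\Lib_2$. A component is \emph{redundant} if the library without it subsumes
the library with it. To our knowledge, the corresponding decision problems
have not been studied. They resemble thorough refinement of modal transition
systems, which also compares two infinite sets of implementations
\cite{BKLS12}.

By a compactness argument, subsumption means that every composition tree over
$\Lib_1$ has the same computations as some composition tree over $\Lib_2$.
There are two obstacles to deciding this. First, a component of $\Lib_2$ may
use one call state where a component of $\Lib_1$ uses two. It can then serve
as a replacement only if two entire subtrees behave alike, and the tree
automata of \cite{LV11} cannot test such a condition. Second, a specification
sees that a return takes place, but does not see the returned value. The two
libraries may use return values in unrelated ways, and how alike two subtrees
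have to be depends on what their callers do with those values.

Comparisons between sibling subtrees were added to tree automata by Bogaert
and Tison \cite{BT92} and, on infinite trees, by Carayol, L\"oding and Serre
\cite{CLS16}. Automata with constraints also decide inclusion between
homomorphic images of regular languages of finite trees \cite{CGGR16}. Those
automata test subtrees for identity. Our subtrees have to be compared under
exponentially many behavioral equivalences at once, one for each way of
merging return values.

We show that subsumption for NWTL is 2EXPTIME-complete, as is redundancy. The
running time of the algorithm is polynomial in the number and size of the
components, and the doubly exponential factor depends only on their
interface. When subsumption holds, every composition can be rewritten for the
new library with a blow-up that again depends only on the interface. The
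algorithm reduces the problem to finite trees, bounds their height by
pumping, and keeps a small representative family at each height. Keeping
boundedly many mutually independent terms is an idea from emptiness tests for
automata with disequality constraints \cite{CJ03,CGGR16}; we implement it with
the sunflower lemma \cite{ER60}.

Weakening the logic makes the problem harder. An LTL formula cannot see the
call stack, so a replacement library is free to place its calls differently.
We show that subsumption and redundancy for LTL are undecidable.

\section{Preliminaries}
\head{Nested words, NWTL and LTL}
We write $[k]$ for $\{1,\ldots,k\}$. A \emph{nested word} is a finite or
infinite word in which each position is tagged as a call, a return, or an
internal position. Calls and returns are matched like parentheses, so the
tags determine the matching. NWTL \cite{AABEIL08} is a temporal logic
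interpreted over nested words. Of its syntax we use only the letters, the
constant $\top$, the predicates $\call$ and $\ret$, the Boolean connectives,
and the next operator $\bigcirc$. The formula $\neg{\bigcirc}\top$ holds
exactly at the last position of a finite word. LTL formulas are interpreted
over the underlying word, with the tags erased. Every LTL formula can be
expressed in NWTL.

\head{Sunflowers}
A \emph{sunflower} is a family of sets in which any two members have the same
intersection, called the \emph{core}. A point outside the core thus belongs to
at most one member. Every family of more than $m!\,(p-1)^m$ distinct sets of
size $m$ contains a sunflower with $p$ members \cite{ER60}. The standard proof
finds one in time polynomial in $m$ and the size of the family.

\section{The computational model}
\head{Recursive components and composition trees}
We use the model of \cite{LV11}. Fix finite input and output alphabets
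$\Sigma_I,\Sigma_O$ and numbers $k,r\ge1$, called $n_C$ and $n_R$ there. A
\emph{component} is a deterministic finite transducer with a total transition
function $\delta$ and an output letter on each state. It has $k$ \emph{call
states}, indexed by $[k]$, and $r$ \emph{return states}, indexed by $[r]$. The
remaining states are \emph{ordinary}. They include the initial state and $r$
\emph{re-entry states} $e_1,\ldots,e_r$. A \emph{library} is a finite nonempty
set of components. Libraries that we compare have the same alphabets. They
also have the same $k$ and $r$, which can be arranged by adding unreachable
states.

A \emph{composition tree}, or just a \emph{tree}, over $\Lib$ is a labeling of
$[k]^*$ by components of $\Lib$. We write $C(t_1,\ldots,t_k)$ for the tree
with root label $C$ and children $t_1,\ldots,t_k$. A \emph{composition}
consists of finitely many elements, one of them initial. Each element carries
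a component and names, for each call state, the element to be called.
Unfolding a composition gives a tree with finitely many distinct subtrees.

A tree has one \emph{computation} for every input sequence in
$\Sigma_I^\omega$. Control starts in the initial state of the root. When node
$v$ is in control in the ordinary state $p$ and reads $a$, the next position
of the computation carries $a$ and the output of $p$. There are three cases.
\begin{compactenum}
\item If $\delta(p,a)$ is ordinary, the position is internal and $v$ moves to
that state.
\item If $\delta(p,a)$ is call state $i$, the position is a call and control
passes to the initial state of $v\cdot i$.
\item If $\delta(p,a)$ is return state $x$, the position is a return, and we
say that $v$ \emph{returns the value $x$}. Control passes to state $e_x$ of
the parent of $v$. If $v$ is the root, the computation ends.
\end{compactenum}
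A computation is thus a nested word over $\Sigma_I\times\Sigma_O$. Its first
$\ell$ positions depend only on the labels of nodes at depth less than $\ell$.

A tree or a composition \emph{realizes} a formula if all its computations
satisfy it. A formula is \emph{realizable from $\Lib$} if some composition over
$\Lib$ realizes it. We use the following fact from \cite[proof of
Theorem~4.2]{LV11}: if a tree over $\Lib$ realizes an NWTL formula, then so
does a composition over $\Lib$.

A component is a \emph{leaf} if no call state can be reached from its initial
state through ordinary states. The \emph{terms} over $\Lib$ are defined
inductively: a leaf is a term of height $0$, and if $C$ is not a leaf and
$t_1,\ldots,t_k$ are terms of maximal height $h$, then $C(t_1,\ldots,t_k)$ is a
term of height $h+1$. We regard a term as a tree by labeling the nodes below
its leaves arbitrarily. These nodes are never visited.

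\head{Subsumption}
We write $\Lib_1\preceq\Lib_2$ if every NWTL formula realizable from $\Lib_1$
is realizable from $\Lib_2$. A component $C$ is \emph{redundant} in $\Lib$ if
$\Lib\preceq\Lib\setminus\{C\}$. Subsumption and redundancy \emph{for LTL} are
defined in the same way, using LTL formulas.

Two trees are \emph{equivalent}, $t\equiv u$, if they have the same computation
on every input sequence. We write $t\equiv_\ell u$ if this holds after
computations longer than $\ell$ are cut to their first $\ell$ positions.

\begin{claim}\label{compact}
The following are equivalent.
\begin{compactenum}
\item $\Lib_1\preceq\Lib_2$.
\item For every tree $t$ over $\Lib_1$ and every $\ell$, there is a tree $u$
over $\Lib_2$ with $t\equiv_\ell u$.
\item Every tree over $\Lib_1$ is equivalent to a tree over $\Lib_2$.
\end{compactenum}
If $\Lib_1$ contains a leaf, it suffices to require (3) for terms. The same
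statements hold for LTL, when computations are compared with their tags
erased.
\end{claim}
\begin{proof}
Assume (1), and let $t$ and $\ell\ge1$ be given. Using $\bigcirc$, write a
formula stating that the computation, cut to $\ell$ positions, is one of the
finitely many cut computations of $t$. For LTL, omit the tags. Since
computations record their inputs, a tree $u$ realizes this formula iff
$u\equiv_\ell t$. A composition with one element for each node of $t$ at depth
less than $\ell$ realizes it. Hence so does a composition over $\Lib_2$, which
gives (2).

Whether $t\equiv_\ell u$ depends only on the first $\ell$ levels of $u$, so (2)
implies (3) by K\"onig's lemma. The fact quoted from \cite{LV11} shows that (3)
implies (1). Finally, if $\Lib_1$ contains a leaf, then placing that leaf at
all nodes of depth $\ell$ in $t$ gives a term $t'\equiv_\ell t$. So (3) for
terms implies (2).
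\end{proof}

\section{Library-subsumption algorithm}\label{algorithm}
We assign to each tree over $\Lib_1$ a \emph{type}, which lists the ways in
which trees over $\Lib_2$ can imitate it, and search for a tree whose type
shows that it cannot be imitated. The cost of the search is given by the
following theorem. Throughout, $m=(2r)^r$.

\begin{theorem}\label{upper}
For libraries of total size $n$, whether $\Lib_1\preceq\Lib_2$ can be decided
in time $n^{O(1)}\cdot2^{O(k^2m^3)}$. If $\Lib_1\preceq\Lib_2$, then every
composition over $\Lib_1$ with $N$ elements is equivalent to a composition
over $\Lib_2$ with at most $m^2N$ elements.
\end{theorem}

Together with a matching lower bound, this gives our main result.

\begin{theorem}\label{main}
Subsumption and redundancy for NWTL are 2EXPTIME-complete. For fixed $k$ and
$r$ they are decidable in polynomial time.
\end{theorem}
\begin{proof}
Redundancy is a special case of subsumption. Since $k,r\le n$, the upper
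bounds follow from Theorem~\ref{upper}. The lower bound is
Theorem~\ref{lower} below.
\end{proof}

The rest of this section proves Theorem~\ref{upper}. We first show how the
type of a tree is obtained from its children. We then bound the height of the
terms that have to be examined, and their number. Libraries without a leaf
are treated last.

\head{Colorings and matches}
A caller may treat several return values in the same way. We record this by
giving such values the same color. A \emph{coloring} is a function
$f:[r]\to[2r]$, so there are $m$ colorings. For a tree $t$, let $t^f$ be the
function that maps an input sequence to the computation of $t$ on it, where
the last position of a finite computation is additionally labeled by the
color of the value that the root returns. We write $s^f=_\ell t^g$ if the two
functions agree after cutting to $\ell$ positions. If $\one$ denotes the
constant coloring with value $1$, then $s\equiv t$ iff $s^\one=t^\one$. Also,
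$s^f=t^g$ implies $s\equiv t$.

Let $C,D$ be components and $f,g$ colorings. A \emph{match} of $(C,f)$ with
$(D,g)$ is a triple $(f',g',M)$, where $f',g'$ are colorings and
$M\subseteq[k]^2$, for which there is a relation $Z$ between the ordinary
states of $C$ and those of $D$ such that:
\begin{compactenum}
\item $Z$ contains the pair of initial states, and it contains $(e_x,e_y)$
whenever $f'(x)=g'(y)$.
\item If $(p,q)\in Z$, then $p$ and $q$ have the same output. Moreover, for
each input letter, their successors form a pair in $Z$, or a pair of call
states $(i,j)\in M$, or a pair of return states $(x,y)$ with $f(x)=g(y)$.
\end{compactenum}
Whether a triple is a match can be tested in polynomial time, by computing
the largest relation that satisfies the second condition.

\begin{claim}\label{match}
Let $s=C(s_1,\ldots,s_k)$ and $t=D(t_1,\ldots,t_k)$.
\begin{compactenum}
\item If $(f',g',M)$ is a match of $(C,f)$ with $(D,g)$, and
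$s_i^{f'}=_\ell t_j^{g'}$ for all $(i,j)\in M$, then $s^f=_{\ell+1}t^g$. In
particular, if $s_i^{f'}=t_j^{g'}$ for all $(i,j)\in M$, then $s^f=t^g$.
\item If $s^f=t^g$, then there is a match $(f',g',M)$ with $s_i^{f'}=t_j^{g'}$
for all $(i,j)\in M$, in which $M$ contains every pair of calls that the two
roots make at the same step on some input. If $C$ or $D$ is a leaf, we can
take $M=\emptyset$.
\end{compactenum}
\end{claim}
\begin{proof}
(1) Run both trees on the same input for $\ell+1$ steps. We maintain that the
roots are in control at the same steps, and are then in $Z$-related states.
Internal steps preserve this. If the roots return, they return values of the
same color. If they make calls $i$ and $j$, then $(i,j)\in M$ and at most
$\ell$ steps remain. The children agree during these steps. If they return
within them, they return at the same step, with values $x,y$ such that
$f'(x)=g'(y)$. So the roots resume in $Z$-related states.

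(2) Let $s[p]$ denote $s$ with its root started in the ordinary state $p$, and
similarly $t[q]$. Let $Z=\{(p,q): s[p]^f=t[q]^g\}$. Number the distinct
functions among $s[e_1]^f,\ldots,s[e_r]^f,t[e_1]^g,\ldots,t[e_r]^g$ by elements
of $[2r]$. Let $f'(x)$ be the number of $s[e_x]^f$, and $g'(y)$ the number of
$t[e_y]^g$. Let $M$ consist of the pairs of calls reached on one input letter
from a pair in $Z$. Comparing the first positions of $s[p]^f$ and $t[q]^g$, and
what follows them, shows that $Z$ witnesses a match.

Suppose that $(p,q)\in Z$ leads to the calls $(i,j)$. After this step, the
computation of $s[p]$ consists of a computation of $s_i$, followed, if $s_i$
returns $x$, by a computation of $s[e_x]$. The same holds for $t[q]$ and $t_j$.
The tags determine where the first part ends, so $s_i\equiv t_j$. If $s_i$ and
$t_j$ return $x$ and $y$ on some input word, then comparing all continuations
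of that word gives $s[e_x]^f=t[e_y]^g$, that is, $f'(x)=g'(y)$. Hence
$s_i^{f'}=t_j^{g'}$.

Whenever the roots are in control after the same input word, their states
are $Z$-related. So $M$ contains all simultaneous calls. If $C$ or $D$ is a
leaf, then neither root ever makes a call. In that case take for $Z$ the pairs
of ordinary states reached on the same input word, and for $f',g'$ two
different constants.
\end{proof}

\head{Types}
For a tree $t$ over $\Lib_1$, let $\rho(t)\subseteq[r]$ be the set of values
that its root can return, and let
\[
\tau(t)=\{(f,g): t^f=u^g\text{ for some tree $u$ over }\Lib_2\}.
\]
The \emph{type} of $t$ is $(\rho(t),\tau(t))$. There are at most
$\Theta=2^{r+m^2}$ types. By Claim~\ref{compact}, $\Lib_1\preceq\Lib_2$ iff
$(\one,\one)\in\tau(t)$ for all $t$.

\begin{claim}\label{types}
Let $t=C(t_1,\ldots,t_k)$. Then $(f,g)\in\tau(t)$ iff there are $D\in\Lib_2$ and
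a match $(f',g',M)$ of $(C,f)$ with $(D,g)$ such that
\begin{compactenum}
\item[(a)] $(f',g')\in\tau(t_i)$ whenever $(i,j)\in M$, and
\item[(b)] $t_i^{f'}=t_{i'}^{f'}$ whenever $(i,j),(i',j)\in M$.
\end{compactenum}
\end{claim}
\begin{proof}
If $t^f=D(u_1,\ldots,u_k)^g$, then the match of Claim~\ref{match}(2) satisfies
(a) and (b). Conversely, for each $j$ that occurs as a second coordinate in
$M$, pick one $i$ with $(i,j)\in M$. By (a) there is a tree $u_j$ over $\Lib_2$
with $u_j^{g'}=t_i^{f'}$. By (b) this equality holds for every $i$ with
$(i,j)\in M$. Choose the other $u_j$ arbitrarily and apply
Claim~\ref{match}(1).
\end{proof}

Consider a tree with finitely many distinct subtrees, and a set $X$ of
triples $(t,f,g)$ in which $t$ is one of these subtrees. Call $X$
\emph{self-supporting} if each of its triples satisfies the condition of
Claim~\ref{types}, with ``$(t_i,f',g')\in X$'' in place of
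``$(f',g')\in\tau(t_i)$''.

\begin{claim}\label{regular}
The largest self-supporting set is $\{(t,f,g):(f,g)\in\tau(t)\}$. If there are
$N$ subtrees, then for each triple in this set there is a composition $u$ over
$\Lib_2$, with at most $m^2N$ elements, such that $t^f=u^g$.
\end{claim}
\begin{proof}
The displayed set is self-supporting by Claim~\ref{types}. Let $X$ be any
self-supporting set. We use its triples as composition elements. For
$(t,f,g)\in X$, choose $D$ and $(f',g',M)$ as in the definition. The element
carries $D$. Its call $j$ goes to $(t_i,f',g')$ for some $i$ with $(i,j)\in M$,
and to an arbitrary element if there is no such $i$. Let $u_{t,f,g}$ be the
composition with initial element $(t,f,g)$. By (b) and Claim~\ref{match}(1),
induction on $\ell$ gives $t^f=_\ell u_{t,f,g}^{\,g}$ for all triples in $X$.
Both assertions follow, since $|X|\le m^2N$.
\end{proof}

Taking $f=g=\one$ proves the second assertion of Theorem~\ref{upper}.

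Write $s\sqsubseteq t$ if $\rho(s)=\rho(t)$ and $\tau(s)\subseteq\tau(t)$.
Intuitively, $s$ is at least as hard to imitate as $t$. A \emph{coincidence} of
$(t_1,\ldots,t_k)$ is a triple $(i,j,f)$ with $i\ne j$ and $t_i^f=t_j^f$. Child
$i$ of a tree is \emph{reachable} if the root makes call $i$ in some
computation.

\begin{observation}\label{monotone}
Suppose that $s_i\sqsubseteq t_i$ for all $i$, and that every coincidence of
$(s_1,\ldots,s_k)$ is a coincidence of $(t_1,\ldots,t_k)$. Then
$C(s_1,\ldots,s_k)\sqsubseteq C(t_1,\ldots,t_k)$, and the same children are
reachable in both trees.
\end{observation}
\begin{proof}
The states that the root can visit depend only on $C$ and on the sets of
values that the children can return. The inclusion for $\tau$ follows from
Claim~\ref{types}.
\end{proof}

\head{Bounding the height}
Assume for now that $\Lib_1$ contains a leaf. All terms below are over
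$\Lib_1$. We cannot simply shorten a term by cutting out a repeated type,
because the shorter subterm may coincide with a sibling. \emph{Repeating} a
piece of a longest branch is safe, however, since the depth of the stack is
visible in the computations. This provides many inequivalent terms to choose
from.

A term is \emph{trim} if, in each of its subterms, every unreachable child is a
leaf. Replacing unreachable children by leaves makes any term trim without
changing its type. A trim term that is not a leaf has a reachable child of
maximal height. By induction, the height of a trim term is therefore the
greatest stack depth attained in its computations. In particular, trim terms
of different heights are inequivalent, and cannot form a coincidence. Call a
term \emph{tall} if it is trim and its height is at least $\Theta$.

\begin{claim}\label{pump}
For every tall term $t$ of height $h$ there is a tall term $s\sqsubseteq t$
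whose height lies in $(h,h+\Theta]$.
\end{claim}
\begin{proof}
Take a branch of length $h$ that always passes to a reachable child. Among its
first $\Theta+1$ nodes there are two, at distance $1\le d\le\Theta$, whose
subterms have the same type. Replace the lower subterm by the upper one, and
follow the branch back to the root. Each old subterm on the way was at least
as high as its siblings. Inductively, the new subterm is trim, is
$\sqsubseteq$ the old one, and is higher by $d$. It thus takes part in no
coincidence, and Observation~\ref{monotone} gives the same three properties
for its parent.
\end{proof}

\begin{claim}\label{height}
For every term $t$ there is a term $s\sqsubseteq t$ of height at most
$H=3k\Theta^2$.
\end{claim}
\begin{proof}
Let $h_j=\Theta+j(k\Theta+1)$, and let $P_j$ be the set of types of tall terms
of height at most $h_j$. These sets increase with $j$, so $P_j=P_{j+1}$ for some
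$j\le\Theta$. Fix such a $j$, and note that $h_j\le H$. It suffices to show that
for every tall $t$ there is a tall $s\sqsubseteq t$ of height at most $h_j$.

We use induction on the height of $t$. If the height is $\Theta$, take $s=t$.
Otherwise $t=C(t_1,\ldots,t_k)$ has a tall child. For each tall child $t_i$,
apply the induction hypothesis, and then apply Claim~\ref{pump} repeatedly, to
obtain a tall $s_i\sqsubseteq t_i$ with height in
\[
(\,h_j+(i-1)\Theta,\ h_j+i\Theta\,].
\]
For the other children let $s_i=t_i$. Each new child differs in height from all
its siblings, so it takes part in no coincidence. By
Observation~\ref{monotone}, $t'=C(s_1,\ldots,s_k)$ is trim and
$t'\sqsubseteq t$. Moreover, $t'$ is tall and has height at most $h_{j+1}$. Its
type therefore belongs to $P_{j+1}=P_j$.
\end{proof}

\head{Representative families}
There are too many terms of height $H$ to list them. Keeping one term per type
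is not enough, since that term may coincide with a future sibling. We keep
enough terms to avoid any small set of future comparisons. The main point is
that the size of this set grows only additively from one level to the next.

For a set $W$ of terms, write $s\sqsubseteq_W t$ if $s\sqsubseteq t$ and
\[
s^f=w^g\ \text{ implies }\ t^f=w^g
\qquad\text{for all $w\in W$ and all colorings $f,g$.}
\]
This relation is reflexive and transitive. A set of terms $F$
\emph{$q$-represents} a set of terms $G$ if, for every $t\in G$ and every $W$ with
$|W|\le q$, some $s\in F$ satisfies $s\sqsubseteq_W t$. Representation is
transitive too. Let $G_h$ be the set of terms of height at most $h$. Let $F^+$
consist of the leaves and the terms $C(s_1,\ldots,s_k)$ with all $s_i\in F$.

\begin{claim}\label{step}
If $F$ $(q+k)$-represents $G_h$, then $F^+$ $q$-represents $G_{h+1}$.
\end{claim}
\begin{proof}
Leaves represent themselves. Let $|W|\le q$, and let $t=C(t_1,\ldots,t_k)$ be any
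term with $t_i\in G_h$. We show that $t_i$ can be replaced by some $s\in F$ so
that the resulting term $t'$ satisfies $t'\sqsubseteq_W t$. The claim follows by
doing this for $i=1,\ldots,k$ in turn.

Form a set $W'$ as follows. Put the other children of $t$ in $W'$. If child $i$
is reachable, fix an input word $z$ at whose last letter the root of $t$ makes
call $i$ for the first time. For each $w\in W$ whose root makes a call, say call
$j$, at the last letter of $z$, add the child $w_j$ to $W'$. Then
$|W'|\le q+k$, so we can choose $s\in F$ with $s\sqsubseteq_{W'}t_i$. The
replacement creates no new coincidence, so $t'\sqsubseteq t$ by
Observation~\ref{monotone}.

Suppose that $t'^f=w^g$ with $w\in W$. If child $i$ is unreachable, then
$t^f=t'^f=w^g$. Otherwise, the root of $t'$ also makes call $i$ at the last
letter of $z$, because the replaced child has not been run before then. The
tags of $t'$ and $w$ agree, so the root of $w$ makes a call $j$ at this step, and
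$w_j\in W'$. Apply Claim~\ref{match}(2) to $t'$ and $w$. It gives a match
$(f',g',M)$ with $(i,j)\in M$, and thus $s^{f'}=w_j^{g'}$. By the choice of $s$,
\[
t_i^{f'}=w_j^{g'}=s^{f'}.
\]
So \emph{all} the equalities required by $M$ remain true when $t_i$ is put back
in place of $s$. Claim~\ref{match}(1) gives $t^f=w^g$.
\end{proof}

\begin{claim}\label{prune}
Every finite set $G$ of terms is $q$-represented by a subset of size at most
$\Theta\,m!\,(qm^2+1)^m$. Given the types of the terms and the table of
equalities $s^f=t^g$ among them, such a subset can be found in time polynomial
in $|G|$, $q$ and $m$.
\end{claim}
\begin{proof}
Associate with a term $t$ the $m$-element set
$V(t)=\{(f,t^f): f\text{ is a coloring}\}$. Among terms with the same type and
the same set $V$, keep only one. While some type has more than
$m!\,(qm^2+1)^m$ terms, find among their sets a sunflower with $qm^2+2$ members,
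and delete one term $t$ of that sunflower.

To see that the remaining terms $q$-represent $t$, let $|W|\le q$. There are at
most $qm^2$ points $(f,w^g)$ with $w\in W$. Each of them that lies outside the
core belongs to at most one member. Hence some member $V(s)$, with $s\ne t$,
contains none of these points outside the core. If $s^f=w^g$, then $(f,w^g)$ is
in the core, and so $t^f=w^g$. Thus $s\sqsubseteq_W t$.
\end{proof}

The algorithm starts with the set $F_0$ of leaves of $\Lib_1$. For
$h=1,\ldots,H$, it obtains $F_h$ from $F_{h-1}^+$ by Claim~\ref{prune}, with
$q=k(H-h)$. The types and equalities for $F_{h-1}^+$ are computed from those for
$F_{h-1}$ by Claims~\ref{match} and~\ref{types}, using matches with $M=\emptyset$
when a leaf is involved. By Claim~\ref{step} and induction, $F_h$
$k(H-h)$-represents $G_h$. By Claim~\ref{height}, for every term $t$ there is
then an $s\in F_H$ with $s\sqsubseteq t$. So, by Claim~\ref{compact},
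\[
\Lib_1\preceq\Lib_2\quad\text{iff}\quad
(\one,\one)\in\tau(s)\text{ for all }s\in F_H .
\]

\head{Libraries without a leaf}
Now assume that $\Lib_1$ has no leaf. Fix $C\in\Lib_1$, and let $t_0$ be the tree
all of whose nodes are labeled by $C$. We first test whether all trees over
$\Lib_1$ are equivalent to $t_0$.

Let $\eta(t)=\{(f,g):t^f=t_0^g\}$. This is $\tau(t)$ with the library $\{C\}$ in
place of $\Lib_2$. The tree $t_0$ has only one subtree, and condition (b) is
trivial for it. So Claim~\ref{regular} lets us compute both $\tau(t_0)$ and
$\eta(t_0)$ as greatest fixed points. By Claim~\ref{match},
$\eta(D(t_1,\ldots,t_k))$ can be computed from $D$ and
$\eta(t_1),\ldots,\eta(t_k)$. Close $\{\eta(t_0)\}$ under these operations, for
$D\in\Lib_1$. This yields the values of $\eta$ on all trees that differ from
$t_0$ at finitely many nodes. If any tree is inequivalent to $t_0$, then one of
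these is, because inequivalence shows after finitely many steps. Thus all
trees are equivalent to $t_0$ iff all the computed sets contain $(\one,\one)$.
In that case $\Lib_1\preceq\Lib_2$ iff $(\one,\one)\in\tau(t_0)$.

The remaining case reduces to the one already solved. Let $\star$ be a leaf
that forever outputs a fresh letter, and let
$\Lib_i^\star=\Lib_i\cup\{\star\}$.

\begin{claim}\label{noleaf}
If $\Lib_1$ has no leaf and some tree over $\Lib_1$ is inequivalent to $t_0$,
then $\Lib_1\preceq\Lib_2$ iff $\Lib_1^\star\preceq\Lib_2^\star$.
\end{claim}
\begin{proof}
A tree over $\Lib_2^\star$ that is equivalent to a tree over $\Lib_1$ never
visits a node labeled $\star$. Such nodes can be relabeled, which proves the
implication from right to left.

For the converse, note that every $D\in\Lib_1$ has a call $i_D$ that it can make
before any other call. Following an input word that leads to this call shows
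that
\begin{equation}\label{first}
D(s_1,\ldots,s_k)\equiv D(s'_1,\ldots,s'_k)
\quad\text{implies}\quad s_{i_D}\equiv s'_{i_D}.
\end{equation}
Choose $y_0\not\equiv t_0$ and let $y_{\ell+1}=C(y_\ell,\ldots,y_\ell)$. Then
$y_\ell\equiv_\ell t_0$, whereas $y_\ell\not\equiv t_0$ by (\ref{first}). No
equivalence class can contain infinitely many $y_\ell$, so there are infinitely
many classes of trees over $\Lib_1$.

Let $\tau^\star$ be defined like $\tau$, for the extended libraries. We show by
induction that for each term $t$ over $\Lib_1^\star$ there are infinitely many
pairwise inequivalent trees $\hat t$ over $\Lib_1$ with
$\tau(\hat t)\subseteq\tau^\star(t)$. For $t=\star$ any tree will do, since
$\tau^\star(\star)$ contains all pairs. For $t=D(t_1,\ldots,t_k)$, choose
pairwise inequivalent $\hat t_1,\ldots,\hat t_k$ by the induction hypothesis, and
let $\hat t=D(\hat t_1,\ldots,\hat t_k)$. These children have no coincidences, so
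Claim~\ref{types} gives the inclusion. There are infinitely many inequivalent
choices for $\hat t_{i_D}$, and hence for $\hat t$ by (\ref{first}).

If $\Lib_1\preceq\Lib_2$, it follows that $(\one,\one)\in\tau^\star(t)$ for every
term $t$ over $\Lib_1^\star$. Claim~\ref{compact} gives
$\Lib_1^\star\preceq\Lib_2^\star$.
\end{proof}

\head{Complexity}
We have $|F_0|\le n$, and for $h\ge1$,
\[
|F_h|\le\Theta\,m!\,(kHm^2+1)^m=2^{O(m^3+m\log k)}.
\]
We make this bound hold for $F_0$ too, by first pruning it with $q=kH$. Then
$|F_h^+|\le n\cdot2^{O(k^2m^3)}$ for all $h$. Only the types and the table of
equalities are passed from round to round, so terms are never written out.
Each entry is computed by trying at most $m^22^{k^2}$ triples $(f',g',M)$ for
each relevant pair of components. There are $H=k\cdot2^{O(m^2)}$ rounds. The
closure used for libraries without a leaf has at most $2^{m^2}$ members, and is
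computed in time $n^{O(1)}2^{O(k^2m^2)}$. The total time is
$n^{O(1)}2^{O(k^2m^3)}$, which completes the proof of Theorem~\ref{upper}.

\section{Lower bounds}
Our hard instances of redundancy contain two wrappers. Each makes one call
and then returns. The wrapper $T$ ignores the value it receives, while $T'$
raises an alarm on certain values. Thus $T$ is redundant if everything that
can run below it has an implementation that avoids the alarm.

\begin{theorem}\label{lower}
Redundancy for NWTL is 2EXPTIME-hard, even for $k=2$, when $r$ and the
alphabets are part of the input.
\end{theorem}
\begin{proof}
We reduce from non-acceptance by an alternating Turing machine with
exponential space, which is 2EXPTIME-complete \cite{CKS81}. On the given input,
the machine uses $2^n$ cells, where $n$ is polynomial in the input length. We
assume that all its computations halt, that the head never visits the two
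outermost cells, and that each configuration has two successors, numbered $0$
and $1$. A halting configuration is its own successor.

\emph{Encoding computations.}
We use the usual encoding by addressed cells. A \emph{cell symbol} is a tape
symbol, or a triple $(q,\gamma,c)$ consisting of a state, the scanned symbol,
and the number of the chosen successor. A letter of the alphabet $A$ is a bit or
a cell symbol, paired with a \emph{direction} in $\{0,1\}$. A word over $A$ is
\emph{good} if the following hold.
\begin{compactenum}
\item It is a sequence of blocks, each consisting of an $n$-bit address and a
cell symbol. The addresses run through $0,\ldots,2^n-1$ one or more times.
\item The first $2^n$ blocks describe the initial configuration, and an accepting
state occurs. In each cell symbol $(q,\gamma,c)$ with $q$ universal, $c$ equals
the direction of the letter.
\item Each later cell symbol is, apart from its choice $c$, the one prescribed by
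the cell symbol $2^n$ blocks earlier and that symbol's neighbors.
\end{compactenum}
Call an $A$-labeled tree \emph{full} if every inner node has two children, with
different directions. The machine accepts iff there is a finite full tree all
of whose root-to-leaf words are good. Indeed, a winning existential strategy
yields such a tree, with the universal choices read from the directions.
Conversely, any universal strategy can be followed down such a tree by choosing
directions, and the resulting branch is an accepting computation.

We next construct, in polynomial time, an alphabet $B$ and complete
deterministic automata $\mathcal D_0,\ldots,\mathcal D_n$ over $A\times B$ with
the following property:
\begin{quote}
A word is not good iff its reversal can be annotated by letters of $B$ so that
all of $\mathcal D_0,\ldots,\mathcal D_n$ accept.
\end{quote}
A nondeterministic automaton of polynomial size detects violations of (1), and
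violations of (2) in words that satisfy (1). For (3), let it mark two cell
symbols in consecutive configurations, and check that the second is not the one
prescribed by the first and its neighbors. Reverse this automaton, and let $B$
be its set of transitions, which carry the marks. The automaton $\mathcal D_0$
checks that the annotation is an accepting run. For $i\ge1$, the automaton
$\mathcal D_i$ checks that, if there are marks, the two marked blocks agree on
address bit $i$.

\emph{The library.}
The inputs are $0,\ldots,n$. The outputs are the letters of $A$ and the symbols
$\$$, $\circ$ and ``!''. The return values are $\ok$ and the pairs $(d,p)$, where
$d$ is a direction and $p$ is a state in the disjoint union of the
$\mathcal D_i$. For each $\alpha\in A$, with direction $d$, each $b\in B$ and each
direction $e$, the library has the following components.
\begin{compactitem}
\item The leaf $E_{\alpha,b}$ outputs $\alpha$. On input $i$ it returns $(d,p)$,
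where $p$ is the state of $\mathcal D_i$ after reading $(\alpha,b)$.
\item $I_{\alpha,b,e}$ outputs $\alpha$, and makes call $1$ on input $0$ and call $2$
otherwise. On re-entry it outputs $\circ$ and returns. If it received a value
$(e,p)$, it returns $(d,p')$, where $p'$ is the successor of $p$ on $(\alpha,b)$.
Otherwise it returns $\ok$.
\end{compactitem}
In addition there are the two wrappers. The component $T$ outputs $\$$ and makes
call $1$. On re-entry it outputs $\circ$ and returns $\ok$. The component $T'$
differs only in that it outputs ``!'' instead of $\circ$ if it received $(d,p)$
with $p$ rejecting. We show that $T$ is redundant iff the machine does not
accept.

The \emph{region} of a wrapper node $v$ consists of the $I$- and $E$-nodes
reached from $v\cdot1$, inclusive, by descending through $I$-nodes. Different
wrapper nodes have disjoint regions. A path in the region from $v\cdot1$ to an
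$E$-node is \emph{selected} if the direction of each node after the first equals
the parameter $e$ of its parent. Node $v$ receives a value other than $\ok$
exactly when the input descends along a selected path. If the input at the end
of that path is $i$, the value contains the state of $\mathcal D_i$ after reading
the path upwards. The parameters $b,e$ in a region affect computations only
through the alarm of that region's wrapper.

Suppose that the machine accepts. Take a finite full tree with good branches,
build it from $I$- and $E$-components, and put $T$ on top. The resulting tree
never outputs ``!''. An equivalent tree without $T$ has $T'$ at its root. Its
region has the same shape and the same letters $\alpha$, since these are visible
in the computations. Being finite and full, the region has a selected path. The
word on this path is good, so some $\mathcal D_i$ rejects its annotated reversal.
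Some input therefore raises the alarm, a contradiction. Hence $T$ is not
redundant.

Suppose that the machine does not accept, and take any tree. Relabel each
$T$-node by $T'$, and reset the parameters $b,e$ in its region, if the region is
nonempty, as follows. If the region is finite and full, with $E$-nodes at the
ends of all branches, then some branch is not good. Select that branch, and
annotate it so that all $\mathcal D_i$ accept. No other path is selected.
Otherwise, descend from the top of the region through $I$-nodes that have
children of both directions in the region. By K\"onig's lemma, we can either
descend forever, or reach an $I$-node that lacks a child of some direction $d$
in the region. Set each $e$ on this path to the direction of the next node, and
to $d$ at the last node if there is one. Then no path is selected. In all cases
the new wrappers never raise the alarm, so the new tree is equivalent to the old
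one. By Claim~\ref{compact}, $T$ is redundant.
\end{proof}

The algorithm of Section~\ref{algorithm} relies on equivalent trees making their
calls at the same steps. For LTL this fails. A replacement library may cut the
same output into different pieces, and this is enough to encode Post's
correspondence problem.

\begin{theorem}\label{ltl}
Subsumption and redundancy for LTL are $\Pi^0_1$-complete, and hence undecidable.
Hardness holds with one input letter and $k=1$, where $r=1$ for subsumption and
$r=10$ for redundancy.
\end{theorem}
\begin{proof}
Condition (2) of Claim~\ref{compact} is decidable for each $\ell$, which gives
membership in $\Pi^0_1$.

For hardness we start from the length comparison in Griffiths' undecidability
proof for nondeterministic generalized machines \cite{Gri68}. Let
$g_1,g_2:J^*\to Y^*$ be nonerasing morphisms, where $J$ and $Y$ are disjoint. It
is $\Pi^0_1$-hard to decide that there is no \emph{solution}, that is, no nonempty
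$x$ with $g_1(x)=g_2(x)$ \cite{Pos46}. Let $c$ be the greatest length of the image
of a letter. A \emph{piece} is a pair $(i,v)\in J\times Y^*$ with $1\le|v|\le c$. A
sequence of pieces $(i_1,v_1)\cdots(i_h,v_h)$ \emph{spells} the pair
$(i_1\cdots i_h,\,v_1\cdots v_h)$. The sequence is \emph{certified} if it is empty,
or if there are $g\in\{g_1,g_2\}$ and ${\bowtie}\in\{\le,\ge\}$ such that
$|v_j|\bowtie|g(i_j)|$ for all $j$, and $v_j\ne g(i_j)$ for some $j$. We claim:
\begin{quote}
($*$)\ There is no solution iff every pair spelled by a sequence of pieces is
spelled by a certified sequence.
\end{quote}
If a nonempty certified sequence spells $(x,y)$, then $y\ne g(x)$, since otherwise
all the length inequalities would be equalities, and then $v_j=g(i_j)$ for all
$j$. So for a solution $x$, the pair $(x,g_1(x))$ has no certified spelling.
Conversely, suppose that there is no solution, and that $(x,y)$ is spelled by a
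nonempty sequence. Then $|x|\le|y|\le c|x|$, and $y\ne g(x)$ for some
$g\in\{g_1,g_2\}$. If $|y|\le|g(x)|$, cut $y$ into factors with
$1\le|v_j|\le|g(i_j)|$. Otherwise cut it into factors with
$|g(i_j)|\le|v_j|\le c$. The resulting sequence is certified. This proves ($*$).

The certified sequences are closed under reversal. They are accepted by a
nondeterministic automaton $\mathcal P$ with states $0,\ldots,8$. State $0$ is
initial and accepting. The other states record $g$, $\bowtie$, and whether a
piece with $v\ne g(i)$ has been read.

\emph{Subsumption.}
Let $\langle u,v\rangle$ be the component that outputs the word $u$, making its
call at the last letter, and on re-entry outputs the reversal of $v$, returning
at the last letter. Let $\langle u\rangle$ be the leaf that outputs $u$, returning
at the last letter. With fresh letters $z$ and $\#$, let
\begin{align*}
\Lib_1&=\{\langle z^9i,\,v\rangle:(i,v)\text{ is a piece}\}
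        \cup\{\langle z^9\#\rangle\},\\
\Lib_2&=\{\langle z^{9-p}\,i\,z^{q},\,v\rangle:
        p\xrightarrow{(i,v)}q\text{ in }\mathcal P\}
        \cup\{\langle z^{9-q}\#\rangle:q\text{ is accepting}\}.
\end{align*}
Here we use the familiar device of coding a state by the place where a block of
padding is split. A term over $\Lib_1$ whose pieces spell $(i_1\cdots i_h,y)$
outputs $z^9i_1\cdots z^9i_hz^9\#$, followed by the reversal of $y$. A tree over
$\Lib_2$ with a finite computation is a chain ending in a leaf. The blocks of
$z$ in its output all have length $9$ iff its transitions form a run from $0$ to
the accepting state named by the leaf. By ($*$) and Claim~\ref{compact},
$\Lib_2$ subsumes $\Lib_1$ for LTL iff there is no solution.

\emph{Redundancy.}
The return values are now $0,\ldots,8$ and $\mathit{fail}$. There is one leaf,
which outputs $\#$ and returns $0$. For each transition $p\xrightarrow{(i,v)}q$
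there is a component that behaves like $\langle i,v\rangle$. It returns $q$ if it
received $p$, and $\mathit{fail}$ otherwise. The wrapper $T$ outputs $\$$ and makes
its call, then outputs $\circ$ and returns $0$. The wrapper $T'$ differs only in
that it outputs ``!'' instead of $\circ$ unless it received an accepting state.

Suppose that there is no solution. In any tree, relabel each $T$-node by $T'$,
and consider the maximal chain of transition components directly below it. If
the chain is infinite, it never returns. Otherwise the node below the chain can
only return $0$. By ($*$), we can replace the chain by one that spells the same
pair and whose transitions, read upwards, form an accepting run. These changes
preserve the output, so $T$ is redundant.

Suppose that $x$ is a solution. Take the term consisting of $T$, a chain spelling
$(x,g_1(x))$, and the leaf. Such a chain exists, since every piece labels a
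transition. A tree without $T$ that has the same output consists of $T'$, a chain
spelling the same pair, and the leaf. Since it raises no alarm, its chain is
certified. This is impossible, so $T$ is not redundant.
\end{proof}

\section{Discussion}
For a single specification, synthesis from recursive components is
2EXPTIME-complete for both LTL and NWTL \cite{LV11}. We have seen that the two
logics part ways when libraries are compared on all specifications. The problem
stays 2EXPTIME-complete for NWTL, and becomes undecidable for LTL.

Lustig and Vardi also consider synthesis of compositions whose call stack is
bounded. One can define subsumption for NWTL with respect to this notion of
realizability, and it needs no new algorithm. If $\Lib_1$ has no leaf, it has no
composition with a bounded stack, and the condition is vacuous. If $\Lib_1$ has a
leaf, the condition coincides with $\Lib_1\preceq\Lib_2$. In one direction,
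equivalent compositions have the same stack bound. In the other, the formulas in
the proof of Claim~\ref{compact} are realized by terms.

We leave three questions open. The first is the exact complexity for NWTL when
$r$ is fixed and $k$ is not; Theorem~\ref{upper} gives exponential time. The
second is whether redundancy for LTL is decidable for $r=1$. The third concerns
libraries that come with a usage rule, given as an NWTL formula, where only the
compositions that obey the rule need a replacement. Cutting a tree at a finite
depth may violate such a rule, so our reduction to terms does not apply.

\end{document}
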